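# BEYOND ENDPOINTS: A ONE-PASS PROOF OF EXACT LABEL REACHABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strict constraints can remove the extreme parameters on which an exactness proof would normally rely. This happens in the two-variable reachability theorem of Anonymous (2026), which determines the labels a Gaussian decoder can return when its input is a product of its own uncertain centers. The existing proof perturbs the missing extremes, passes to a limit, and establishes which coordinates reach their bounds together. We prove the same theorem without any of these steps. One explicit pass lowers an arbitrary point of a propagated box to a feasible center vector, and the mirrored pass raises one. The intermediate value theorem then supplies a witness. The argument is self-contained and retains overlapping intervals, strict gaps, anchors, ties and the polynomial degree bound. We also shorten the proof of the companion theorem for nearest-center decoding.

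## 1 INTRODUCTION

An uncertain center can move both a number and the rule that labels it. In the ordinal interface of Anonymous (2026), hereafter *the source*, a base proportion is multiplied by category centers, and the result is compared with those same centers. A label is attainable only if one parameter choice satisfies both the product equation and every comparison.

The source reduces this question to an explicit test in two real variables (its Theorem B.15). We take that result as its main theorem. It concludes the source's analysis of uncertainty, contains the version for separated center intervals (Theorem B.13), and covers the deployed parameterization (Corollary B.16).

The difficulty comes from requiring neighboring centers to be more than a fixed distance apart. Feasible center vectors then need not have a least or greatest member, so the product cannot simply be evaluated at two corners. The source constructs a family of vectors converging to each missing corner. It then tracks which coordinates reach their limits and checks that one small perturbation works for all of them.

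Our proof asks for less. To realize a given product, it is enough to find one feasible choice whose product is no larger and another whose product is no smaller. The test says precisely that two such choices exist in certain boxes, where the spacing may be violated. A one-line recurrence restores the spacing while moving every coordinate in the favorable direction. Neither choice has to be extremal.

Section 4 states the test, and Appendices A.1–A.2 contain its entire proof. No result of the source is assumed.

## 2 Related Work

**Composable ordinal outputs.** Zhang & Alanwar (2026) describe a prediction head with ordered Gaussian memberships and prove monotonicity and closure for nearest-center decoding with fixed parameters. The reachability theorem is due to Anonymous (2026), whose proof is the only earlier one we know. We keep its test, its choice of favorable widths, its division of centers into left and right groups, and its use of convexity. We replace its analysis of strict gaps (Lemma B.14) and its determination of the product's extremes over the constrained set.

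**Propagation along a path.** Pruning domains in one direction and assigning values in the other is the classical method of backtrack-free search (Freuder, 1982; Dechter & Pearl, 1987). Our repair lemma is an instance of it, with each assigned value capped by a prescribed one. The cap is in the spirit of constraints closed under minima or maxima (Jeavons & Cooper, 1995). Neither idea is new here. Our observation is that the capped pass makes endpoint analysis on the constrained set unnecessary.

**Difference constraints.** For closed intervals and weak inequalities, the propagated lower bounds form a solution, as do the upper bounds and all vectors on the segment between them (Dechter et al., 1991; Kong et al., 2018, Proposition 9 and Remark 2). This is the closest classical argument, but its two endpoint vectors can be infeasible under strict gaps. Régin & Rueher (2005) and Petit et al. (2011) study related propagation for a sum of integer variables under difference or order constraints.

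## 3 The Decision Problem and Its Parameters

### 3.1 Feasible Parameters

Fix $Q\ge2$ labels, indexed $0,\dots,Q-1$, and a gap $g\ge0$. A base proportion $p$, widths $\sigma$ and centers $c$ are *feasible* when

$$p\in[p^-,p^+],\qquad \sigma_j\in[v_j,w_j],\qquad c_j\in I_j,\qquad c_j-c_{j-1}>g\quad(j\ge1). \tag{1}$$

Here $0\le p^-\le p^+\le1$, $0<v_j\le w_j$ and $I_j=[\ell_j,u_j]\subset(0,1]$. An optional anchor $a$ replaces $I_0$ by $[\ell_0,u_0]\cap(a+g,\infty)$. Center intervals may overlap or be single points.

### 3.2 Product and Decoders

Fix integers $k_j\ge0$, and write $m=\sum_jk_j$ and $c^k=\prod_jc_j^{k_j}$. Index $j$ is *used* if $k_j>0$. The composed scalar is $s=pc^k\in[0,1]$, and the Gaussian and nearest-center decoders are

$$G_{c,\sigma}(s)=\arg\min_j|s-c_j|/\sigma_j,\qquad D_c(s)=\arg\min_j|s-c_j|.$$

The smaller index wins a tie. Label $q$ is *attainable* if $G_{c,\sigma}(pc^k)=q$ for some feasible parameters. Inequalities between vectors are coordinatewise.

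## 4 Which Labels Can a Shared Product Reach?

### 4.1 The Two-Variable Test

Fix a label $q$. A *trial* consists of $s\in[0,1]$, $t\in I_q$ and a cut $h\in\{0,\dots,Q\}$, with $t\le s$ if $q<h$ and $t\ge s$ otherwise. Put $r_j=(v_j/w_q)|s-t|$. The trial's windows are $J_q=\{t\}$ and, for $j\ne q$,

$$J_j=\begin{cases}I_j\cap(-\infty,\,s-r_j],&j<h,\\ I_j\cap[\,s+r_j,\infty),&j\ge h,\end{cases} \tag{2}$$

with the ray taken open when $j<q$. Propagate the gaps in each direction:

$$\begin{aligned}F_0&=J_0,& F_j&=J_j\cap(L_{j-1}+g,\infty),& L_j&=\inf F_j,\\ H_{Q-1}&=J_{Q-1},& H_j&=J_j\cap(-\infty,U_{j+1}-g),& U_j&=\sup H_j.\end{aligned} \tag{3}$$

We use $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$. Define the boxes $F=\prod_jF_j$ and $H=\prod_jH_j$. If $F$ is nonempty, so is $H$ (Lemma A.1), and we set $P_-=p^-L^k$ and $P_+=p^+U^k$, with endpoint conditions

$$e_-:\ p^-=0\ \text{ or }\ L_j\in F_j\text{ for all used }j;\qquad e_+:\ p^+=0\ \text{ or }\ U_j\in H_j\text{ for all used }j.$$

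**Exact reachability (Theorem A.2).** Label $q$ is attainable if and only if some trial has $F\ne\varnothing$ and

$$\big(s>P_-\ \vee\ (s=P_-\wedge e_-)\big)\ \wedge\ \big(s<P_+\ \vee\ (s=P_+\wedge e_+)\big). \tag{4}$$

This is the source's test, written with intervals. Intersecting $J_j$ with the forward ray takes the larger of the two lower bounds, and excludes it if any constraint achieving it is strict. That is the source's flagged recurrence (17), and the backward pass is its (19). Its feasibility condition (18) says that every $F_j$ is nonempty, and its (16) is our (4).

### 4.2 Strict Gaps: Repair Any Point

The center vectors compatible with a trial form the convex set

$$X=\Big\{c\in\prod_jJ_j:\ c_j-c_{j-1}>g\text{ for all }j\ge1\Big\}. \tag{5}$$

**One-pass repair (Lemma A.1).** The set $X$ lies in both boxes. For any $y\in F$, the backward recurrence

$$c_{Q-1}=y_{Q-1},\qquad c_{j-1}=\min\Big\{y_{j-1},\ \frac{L_{j-1}+c_j-g}{2}\Big\} \tag{6}$$

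returns $c\in X$ with $c\le y$. Symmetrically, every point of $H$ lies below a point of $X$.

**Why repair is enough.** Condition (4) says that $p^-y^k\le s\le p^+z^k$ for some $y\in F$ and $z\in H$. This reading concerns only boxes, whose coordinates are independent. Lowering $y$ into $X$ and raising $z$ into $X$ preserve both inequalities. The segment between the two repaired choices therefore contains one with product $s$.

For three windows $[.2,.8]$ and $g=.1$, the forward box is $[.2,.8]\times(.3,.8]\times(.4,.8]$, and $X$ has no least element. The point $y=(.7,.6,.5)$ violates both gaps. Recurrence (6) lowers it to $(.225,.35,.5)\in X$.

### 4.3 Nearest-Center Decisions from Two Corners

**Exact label interval (Theorem B.1).** For separated center intervals, two explicit corners of the parameter box give the smallest and largest nearest-center labels, and every label between them occurs. This is the source's Theorem B.5. The signs of monomial exponents identify the corners. An intermediate label $q$ occurs where the product meets the boundary between $q$ and $q+1$.

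## 5 What Does the Argument Remove?

Table 1 compares the two proofs of the main theorem after their shared reduction to windows.

Table 1: Proof obligations after the windows are defined.

| Obligation | Source | This proof |
|---|---|---|
| Satisfy strict gaps | Perturbed vectors $c(\eta)$ and their limit as $\eta\downarrow0$ | One vector, given by (6) |
| Respect the opposite window bounds | Slack and tight cases, then a common small $\eta$ | Immediate from $c\le y$ |
| Attain several endpoints together | Identify the active branch of each maximum for small $\eta$ | Not needed |
| Determine product extremes and attainment | On a box, then again on the constrained set | On boxes only |
| Realize the product $s$ | Connected image | Intermediate value theorem |

For the nearest-center theorem, Appendix B removes the logarithmic derivatives, the separate treatment of zero base and extreme labels, and the local argument that a path cannot skip a label.

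## 6 Discussion and Limitations

The reachability theorem rests on an order property of the feasible centers, together with continuity and monotonicity of the product. The same argument therefore applies to other monotone composition rules (Remark A.5).

The test is unchanged, so we claim no faster solver. As in the source, arithmetic is exact, and the base and widths vary independently of the centers. The source's state-count theorems concern a separate problem and are not treated here.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been checked by a proof assistant, and no experiments were run.

## A Exact Gaussian Reachability

### A.1 The Repair Lemma

**Lemma A.1 (one-pass repair).** *Let $J_0,\dots,J_{Q-1}$ be bounded intervals, and define $F,H,X$ by (3) and (5). Then $X\subseteq F\cap H$. Every $y\in F$ has some $c\in X$ with $c\le y$, and every $z\in H$ has some $c\in X$ with $c\ge z$. In particular, the three sets are all empty or all nonempty.*

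*Proof.* Let $c\in X$. Then $c_0\in F_0$. If $c_{j-1}\in F_{j-1}$, then $c_j>c_{j-1}+g\ge L_{j-1}+g$, so $c_j\in F_j$. Hence $X\subseteq F$.

Given $y\in F$, define $c$ by (6), so that $c\le y$ and $c_{Q-1}\in F_{Q-1}$. If $c_j\in F_j$ with $j\ge1$, then $L_{j-1}<c_j-g$, and the midpoint in (6) lies strictly between these two numbers. Thus $c_{j-1}<c_j-g$. Also, $c_{j-1}$ either equals $y_{j-1}$ or lies in $(L_{j-1},y_{j-1})$, so it belongs to the interval $F_{j-1}$. By induction, $c\in X$.

Negating the coordinates and reversing their order gives the claims for $H$. □

### A.2 The Two-Variable Reduction

**Theorem A.2 (exact reachability; Theorem B.15 of the source).** *Under (1), label $q$ is attainable if and only if some trial $(s,t,h)$ has $F\ne\varnothing$ and satisfies (4). For rational inputs and each of the $Q+1$ cuts, this condition is a finite Boolean combination of polynomial comparisons in $s,t$ of degree at most $\max(1,m)$. The decoder need not be monotone.*

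*Proof.* **From decoding to windows.** Label $q$ wins exactly when

$$|s-c_j|\ge(\sigma_j/\sigma_q)\,|s-c_q|\qquad(j\ne q),$$

strictly for $j<q$. The feasible choice $\sigma_q=w_q$, $\sigma_j=v_j$ minimizes all the ratios at once, so we may fix it. Feasible centers increase, so some $h$ has $c_j\le s$ for $j<h$ and $c_j\ge s$ for $j\ge h$. With $t=c_q$, the comparisons then read $c_j\in J_j$. Conversely, for any trial, a vector in $X$ is feasible and satisfies the comparisons. Hence $q$ is attainable exactly when some trial satisfies

$$s=pc^k\quad\text{for some }p\in[p^-,p^+],\ c\in X. \tag{7}$$

Fix a trial. If $F$ is empty, then so is $X$, and both (7) and the test fail. Otherwise $F$ and $H$ are nonempty. We show that (4) and (7) are each equivalent to

$$p^-y^k\le s\le p^+z^k\quad\text{for some }y\in F,\ z\in H. \tag{8}$$

**Reading the test.** If $p^->0$, the function $p^-y^k$ is continuous on positive vectors, strictly increasing in used coordinates and independent of the others. Since $L_j\ge\ell_j>0$, its infimum on the box $F$ is $P_-$, attained exactly when $L_j\in F_j$ for every used $j$. If $p^-=0$, it is constantly $P_-=0$. Either way, the first half of (4) says that it takes a value at most $s$. Likewise, the second half says that $p^+z^k$ takes a value at least $s$ on $H$. Thus (4) is equivalent to (8).

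**Producing a witness.** If (7) holds, take $y=z=c$ in (8). If (8) holds, Lemma A.1 gives $c',c''\in X$ with $c'\le y$ and $c''\ge z$. Therefore

$$p^-(c')^k\le s\le p^+(c'')^k.$$

The segment from $(p^-,c')$ to $(p^+,c'')$ lies in the convex set $[p^-,p^+]\times X$. By the intermediate value theorem, the product equals $s$ somewhere on it, which is (7).

**Degree.** The cut fixes the sign of $s-t$, so each $r_j$ is affine in $s,t$. All endpoints in (2) and (3) are then minima or maxima of finitely many rational affine functions. Affine comparisons decide which function is active, whether the endpoint is included, and whether the interval is empty. On each resulting branch, (4) compares $s$ with constant multiples of products of $m$ affine functions. □

### A.3 Special Cases and Scope

**Corollary A.3 (separated intervals; Theorem B.13 of the source).** *If the centers range over a full box with $u_j<\ell_{j+1}$, Theorem A.2 holds with $F_j=H_j=J_j$. The attainable labels need not be consecutive.*

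*Proof.* Take $g=0$. Separation makes the gap constraints automatic. An empty window fails both versions of the test, and when all windows are nonempty, the rays in (3) remove nothing.

For the last claim we use an example from the source: $c=(.2,.5,.8)$, $\sigma=(.4,.02,.05)$, $m=0$ and $p\in[.65,.95]$. Labels $0$ and $2$ win at $p=.65$ and $p=.8$, respectively. Label $1$ never wins, since its normalized distance is at least $7.5$ and that of label $0$ is below $2$. □

**Corollary A.4 (deployed centers; Corollary B.16 of the source).** *Let $\epsilon>0$ and $g=.96\epsilon/(1+Q\epsilon)$. As $\theta$ ranges over $\mathbb R^Q$, the centers*

$$c_j=.02+.96\sum_{i\le j}\frac{\operatorname{softmax}(\theta)_i+\epsilon}{1+Q\epsilon}$$

*range over exactly the vectors with $c_0>.02+g$, $c_j-c_{j-1}>g$ and $c_{Q-1}=.98$. Theorem A.2 is therefore exact on this family intersected with supplied center intervals. The parameterization $\sigma_j=\max\{e^{\omega_j},10^{-4}\}$ realizes any width intervals contained in $[10^{-4},\infty)$.*

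*Proof.* With $c_{-1}=.02$, the increments are $g+.96\operatorname{softmax}(\theta)_j/(1+Q\epsilon)$. Softmax maps onto the positive probability vectors, as taking logarithms shows. The increment vectors are thus exactly those with all entries above $g$ and sum $.96$. These are constraints of the form (1), with anchor $.02$ and last center fixed at $.98$. For the widths, take $\omega_j=\log\sigma_j$. □

**Remark A.5 (other composition rules).** Replace $pc^k$ by any continuous $f:[0,1]\times(0,1]^Q\to[0,1]$ that is nondecreasing in each argument. The first and third steps of the proof of Theorem A.2 are unchanged. Hence $q$ is attainable exactly when some trial has $y\in F$ and $z\in H$ with $f(p^-,y)\le s\le f(p^+,z)$. This covers the minimum and Łukasiewicz rules.

## B Exact Nearest-Center Decisions

Consider the box $[p^-,p^+]\times\prod_j[\ell_j,u_j]$ with $u_j<\ell_{j+1}$. Put $(d_j^-,d_j^+)=(\ell_j,u_j)$ for used $j$ and $(u_j,\ell_j)$ otherwise. Define the corners $x^\pm=(p^\pm,d^\pm)$ and the ratios $R_i(p,c)=2pc^k/(c_i+c_{i+1})$ for $0\le i<Q-1$.

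**Theorem B.1 (exact label interval; Theorem B.5 of the source).** *Each $R_i$ attains its minimum over the box at $x^-$ and its maximum at $x^+$. With $q_\pm=\sum_i\mathbf 1\{R_i(x^\pm)>1\}$, the values of $D_c(pc^k)$ are exactly $q_-,q_-+1,\dots,q_+$. These bounds take $O(Q+m)$ arithmetic operations.*

*Proof.* Write $R_i=2p/(c_i/c^k+c_{i+1}/c^k)$. Each monomial in the denominator has nonpositive exponents in used centers and nonnegative exponents in unused ones. The denominator is thus largest at $d^-$ and smallest at $d^+$, which gives the extrema.

The midpoints $b_i=(c_i+c_{i+1})/2$ increase strictly, and the label of $s=pc^k$ is $\sum_i\mathbf 1\{s>b_i\}=\sum_i\mathbf 1\{R_i>1\}$. So every label lies in $[q_-,q_+]$, and $x^+$ attains $q_+$. If $q_-\le q<q_+$, then $s\le b_q$ at $x^-$ and $s>b_q$ at $x^+$. Some point of the segment between them has $s=b_q$, where the label is $q$.

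Computing $q_\pm$ requires two products of $m+1$ factors and $2(Q-1)$ ratios. □
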